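# Certified Unlearning with Noisy Stochastic Gradient Descent under Adaptive Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

Requests to delete training data are often triggered by what the trained model does. The unlearning guarantee of Chien, Wang, Chen and Li for projected noisy stochastic gradient descent (PNSGD) covers only requests that are fixed in advance. We remove this restriction, keeping the algorithm and the assumptions. If each request is one of $Q$ options and one round of unlearning contracts distances by $\gamma$, adaptivity adds about $\gamma\sqrt{2\log Q}$ to the normalized distance from the retrained model. The bound is independent of the dimension and uniform in the number of requests, and a quadratic loss attains its leading constant. We also show that a hidden mini-batch partition, if reused, can defeat any number of unlearning epochs. Fresh mini-batches repair this failure. With them, the individual losses may be non-convex, provided that the empirical risk is strongly convex.

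## 1 Introduction

Data protection laws allow users to withdraw their records, and a model trained on those records must then be updated. Retraining after every withdrawal is expensive. Approximate unlearning asks for a cheaper update whose output is statistically close to a retrained model [5, 29].

Chien, Wang, Chen and Li [1] showed that PNSGD provides such an update: one simply continues training on the edited dataset. Consider smooth $m$-strongly convex losses, $n$ data points, step size $\eta$, and a fixed sequence of mini-batches of size $b$. Their main theorem gives a Rényi privacy loss proportional to $Z^2\gamma^2$ after $K$ unlearning epochs, up to a term that vanishes with long training. Here $Z$ bounds the effect of one point on the model, and $\gamma=(1-\eta m)^{Kn/b}$.

The edited dataset in that theorem must be chosen independently of the model. This excludes a user who leaves after noticing that the model fits their record unusually well. It also excludes an operator who removes the point with the largest loss. Such a request carries information about the training noise, and the certificate relies on that noise. The adaptive setting is left as future work in [1], and the recent analysis in [7] also assumes non-adaptive requests. One can always condition on the entire current model and replace $Z$ by the diameter of the domain, but this gives up the advantage over retraining.

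We determine the cost of adaptivity. Let $\tau$ be the scale of the accumulated training noise, and let each request be one of $Q$ options. For deleting one point, $Q=n$. For a well-trained model and small $\alpha\gamma^2$, our bound on the privacy loss of order $\alpha$ (Theorem 3.1) is
$$
\varepsilon\approx\frac{\alpha\gamma^2}{2}\Big(\frac Z\tau+\sqrt{2\log Q}\Big)^2 .
$$
It holds after any number of requests, even if the requester sees every past iterate. A single request to remove the best-fitted point attains it asymptotically (Theorem 3.7).

Our key observation is that, along any fixed request sequence, two consecutive models are no more dependent than two Gaussian variables with correlation $\gamma$ (Lemma 3.2). Consequently, each round of unlearning shrinks the bias caused by earlier requests by a factor $\gamma$. A new request of probability $p$ adds at most $\sqrt{2\log(1/p)}$ to this bias, so the total is a geometric sum.

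Adaptivity also affects the choice of mini-batches. The analysis in [1] favors a cyclic partition over fresh sampling. We show that an adaptive requester can expose the partition, after which the model need not resemble one retrained with a new partition (Proposition 3.8). Fresh sampling avoids this problem and also removes the need for convexity of the individual losses (Theorem 3.9).

### 1.1 Related Works

**Unlearning with noisy gradient methods.** The guarantee of [1] builds on privacy amplification by iteration [9, 10]. Langevin unlearning [2] treats full batches. Benarroch, Atif and Cappé [6, 7] obtain sharper Gaussian certificates for non-adaptive requests through shifted interpolation [8]. Amplification beyond convexity or smoothness is studied in [11, 12], under conditions on every update map. Contraction in mean square yields KL bounds in [14], and the curvature of the retained data is used for other unlearning algorithms in [13].

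**Adaptive requests.** Gupta et al. [3] introduced the comparison with retraining conditional on the requests, which we follow. Their reduction to the non-adaptive case needs the published outputs to be differentially private in the algorithm's randomness. A PNSGD iterate released in the clear does not have this property. Descent-to-Delete [5] tolerates adaptivity if it keeps a secret noiseless model, while the iteration count of its version without secret state grows with the logarithm of the dimension. Chourasia and Shah [4] analyze noisy gradient descent under a different definition, with a loss that grows linearly in the number of releases observed. To our knowledge, Theorem 3.1 is the first adaptive guarantee for PNSGD that is uniform in the number of requests and, for a well-trained model, free of both the dimension and the diameter.

**Origin of the tools.** Charging an adaptive choice by its description length comes from adaptive data analysis [15]. Lemma 2.4 is a known form of amplification [8] and a discrete version of an estimate of Bakry and Ledoux [19]. Lemma 3.2 is an analogue for PNSGD of Borell's noise stability theorem [22], whose extension to diffusions is discussed by Ledoux [24]. Hypercontractivity is used for Rényi convergence of Langevin dynamics in [25]. The proof of Theorem 3.9 uses the concentration argument for contractive chains from [26]. Lipschitz bounds for the logarithm of a Markov operator appear in [27].

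## 2 Preliminaries

A dataset is $\mathcal D=(\mathbf d_i)_{i=1}^n$, with empirical risk $f_{\mathcal D}(x)=\frac1n\sum_i f(x;\mathbf d_i)$. Two datasets are adjacent if they differ in at most one entry. Parameters lie in the ball $\mathcal C_R\subset\mathbb R^d$ of radius $R$, and $\Pi$ is the projection onto it. We assume that $b$ divides $n$ and write $N=n/b$ and $s^2=2\eta\sigma^2$. The standard normal distribution function is $\Phi$. Throughout, every $f(\cdot;\mathbf d)$ is $L$-smooth on $\mathbb R^d$, and
$$
\|\nabla f(x;\mathbf d)-\nabla f(x;\mathbf d')\|\le 2M\qquad\text{for all }x\in\mathcal C_R\text{ and all }\mathbf d,\mathbf d'. \tag{1}
$$
Condition (1) holds for $M$-Lipschitz losses.

**Definition 2.1 (Rényi difference [1]).** For $\alpha>1$, let $D_\alpha(\rho\|\nu)=\frac1{\alpha-1}\log\mathbb E_\nu(d\rho/d\nu)^\alpha$, with value $\infty$ unless $\rho\ll\nu$. Set $d_\alpha(\rho,\nu)=\max\{D_\alpha(\rho\|\nu),D_\alpha(\nu\|\rho)\}$.

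**Algorithm 1: (Un)learning with PNSGD [1].** Fix an ordered partition $\mathcal B$ of $[n]$ into $N$ batches of size $b$. An epoch on $\mathcal D$ performs, for each batch $I$ in order,
$$
x\leftarrow\Pi\big(\psi_I(x)+sW\big),\qquad \psi_I(x)=x-\frac\eta b\sum_{i\in I}\nabla f(x;\mathbf d_i),
$$
with a fresh $W\sim\mathcal N(0,I_d)$ at each step.

1. *Learning.* Draw $x_0$ from a distribution $\nu_0$ on $\mathcal C_R$. Run $T\ge1$ epochs on $\mathcal D_0$ to obtain $Y_0$.
2. *Unlearning.* When request $r$ changes $\mathcal D_{r-1}$ into an adjacent $\mathcal D_r$, run $K\ge1$ epochs on $\mathcal D_r$ from $Y_{r-1}$ to obtain $Y_r$.

**Definition 2.2 (Adaptive requester).** A requester with $Q$ options chooses $U_r\in[Q]$ as an arbitrary randomized function of the data, the past batches, and all past iterates and noise. The dataset $\mathcal D_r$ is a fixed function of $U_1,\dots,U_r$.

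The case $Q=1$ is the non-adaptive setting. Replacing a chosen point by a placeholder has $Q=n$. Random placeholders drawn independently of the run are covered by conditioning on them.

Fix the number of requests $S\ge1$, and call $V=(x_0,U_1,\dots,U_S)$ the transcript. Including $x_0$ in it only helps the distinguisher. Let $Y'$ be the output of learning on $\mathcal D_S$ with new initialization and noise. Until Section 3.2 it uses the same $\mathcal B$, as in the main theorem of [1]. Write $\rho^V$ and $\nu^V$ for the conditional laws of $Y_S$ and $Y'$ given $V$.

**Definition 2.3 (Adaptive Rényi unlearning).** The algorithm achieves adaptive $(\alpha,\varepsilon)$-RU if, for every dataset and requester, the laws of $(V,Y_S)$ and $(V,Y')$ have Rényi difference at most $\varepsilon$.

For $Q=S=1$ this implies the RU guarantee defined in [1]. By the standard conversion [17], it also implies $(\varepsilon+\frac{\log(1/\delta)}{\alpha-1},\delta)$-indistinguishability.

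### 2.1 From Distances to Divergence Bounds

For a Markov kernel $P$, write $PF(x)=\int F(y)P(x,dy)$. The next two lemmas are proved in Appendix A.

**Lemma 2.4 (Amplification by iteration).** Let $P$ be the kernel of $k$ steps $x\leftarrow\Pi(\psi_j(x)+sW_j)$, where each $\psi_j$ is $c$-Lipschitz and $c>0$. For Borel $F$ with values in $[0,1]$, either $PF$ is identically $0$ or $1$, or $\Phi^{-1}\circ PF$ is Lipschitz with constant
$$
\ell_k=\Big(s^2\sum_{j=1}^k c^{-2j}\Big)^{-1/2}.
$$
Consequently, $d_\alpha(P(x,\cdot),P(x',\cdot))\le\alpha\ell_k^2\|x-x'\|^2/2$.

We measure bias by the quantity underlying concentrated differential privacy [16]:
$$
\mathsf a(\rho\|\pi)=\sup_{\alpha>1}\sqrt{2D_\alpha(\rho\|\pi)/\alpha}.
$$

**Lemma 2.5 (Triangle inequality).** Let $0\le\vartheta<1$. Suppose that $\mathsf a(\rho_1\|\rho_2)\le a_1$, and that $D_\alpha(\rho_2\|\rho_3)\le\frac{\alpha a_2^2}{2(1-\alpha\vartheta)}$ whenever $\alpha>1$ and $\alpha\vartheta<1$. Then, for the same orders,
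$$
D_\alpha(\rho_1\|\rho_3)\le\frac{\alpha(a_1+a_2)^2}{2(1-\alpha\vartheta)} .
$$
In particular, $\mathsf a$ satisfies the triangle inequality.

## 3 Certified Unlearning Guarantee for PNSGD under Adaptive Requests

### 3.1 Certified Unlearning Guarantees

In this subsection every loss is $m$-strongly convex, $\eta\le1/L$ and $0<\eta m<1$. Each $\psi_I$ is then $c$-Lipschitz with $c=1-\eta m$. Define
$$
\gamma=c^{KN},\qquad \Gamma=\sum_{j=0}^{S-1}\gamma^j\le\frac1{1-\gamma},\qquad \tau^2=\frac{2\eta\sigma^2}{1-c^2},
$$
$$
Z=\min\Big\{\frac{1-c^{TN}}{1-c^N}\,\frac{2\eta M}b,\ 2R\Big\},\qquad
\mu=\frac{2Rc^{TN}+\gamma\Gamma Z}{\tau\sqrt{1-c^{2\min(K,T)N}}}.
$$

**Theorem 3.1 (Adaptive RU guarantee of PNSGD, fixed $\mathcal B$).** For $1<\alpha<\gamma^{-2}$ and $h\ge0$, let
$$
\varepsilon_\alpha(h)=\frac{\alpha\,\big(\mu+\gamma\Gamma\sqrt{2h}\big)^2}{2(1-\alpha\gamma^2)} .
$$
The following hold for every $\mathcal B$, every $S$ and every requester with $Q$ options.

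(a) If $Q=1$, then $d_\alpha(\rho^V,\nu^V)\le\alpha\mu^2/2$ for all $\alpha>1$.

(b) For every $\beta\in(0,1)$, with probability at least $1-\beta$ over $V$,
$$
d_\alpha(\rho^V,\nu^V)\le\varepsilon_\alpha\big(\log(Q/\beta)\big)\qquad\text{for all }1<\alpha<\gamma^{-2}.
$$

(c) If $Q\ge2$, $1<\alpha<\gamma^{-2}$ and $(\alpha-1)\,\varepsilon_\alpha(\log Q)\le\log Q$, then Algorithm 1 achieves adaptive $(\alpha,\varepsilon_\alpha(\log Q))$-RU.

For comparison, Theorem 3.2 of [1] treats $Q=S=1$ and gives
$$
\frac{\alpha-1/2}{\alpha-1}\cdot\frac{\alpha}{\eta\sigma^2}\Big(4R^2c^{2TN}+(2Rc^{TN}+Z)^2\gamma^2\Big). \tag{2}
$$
The bound in (a) is at most (2) divided by $2\sum_{i=0}^{\min(K,T)N-1}c^{2i}$. This numerical gain already follows from known amplification bounds [8]. The new content is in (b) and (c).

The proof uses the run in which the realized requests are replayed from $x_0$ with fresh noise. Let $\pi_r$ be the law of its $r$-th model, and let $P_r$ be the kernel of $K$ epochs on $\mathcal D_r$. Then $\pi_r=\pi_{r-1}P_r$.

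**Lemma 3.2 (Noise stability of PNSGD).** Let $X\sim\pi_{r-1}$ and $Y\sim P_r(X,\cdot)$. Let $\xi,\xi'$ be jointly Gaussian standard normals with correlation $\gamma$. If $\Pr(X\in B)=\Pr(\xi>t)$ and $\Pr(Y\in E)=\Pr(\xi'>y)$, then
$$
\Pr(\xi>t,\,-\xi'>y)\le\Pr(X\in B,\,Y\in E)\le\Pr(\xi>t,\,\xi'>y).
$$

**Lemma 3.3 (Unlearning contracts the bias).** Let $\rho$ have a bounded density with respect to $\pi_{r-1}$, and put $a=\mathsf a(\rho\|\pi_{r-1})$. Then
$$
\mathsf a(\rho P_r\|\pi_r)\le\gamma a,\qquad
D_\alpha(\pi_r\|\rho P_r)\le\frac{\alpha(\gamma a)^2}{2(1-\alpha\gamma^2)}\quad\text{for }1<\alpha<\gamma^{-2}.
$$

**Lemma 3.4 (From non-adaptive to adaptive requests).** Let $p_r$ be the conditional probability of the realized value of $U_r$, given $x_0,U_1,\dots,U_{r-1}$. Put
$$
A=\sum_{r=1}^S\gamma^{S-r+1}\sqrt{2\log(1/p_r)} .
$$
If a distribution $\nu$ satisfies $d_\alpha(\pi_S,\nu)\le\alpha\mu_0^2/2$ for all $\alpha>1$, then
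$$
d_\alpha(\rho^V,\nu)\le\frac{\alpha(\mu_0+A)^2}{2(1-\alpha\gamma^2)}\qquad\text{for }1<\alpha<\gamma^{-2}.
$$

**Lemma 3.5 (The replayed run).** For all $\alpha>1$, $d_\alpha(\pi_S,\nu^V)\le\alpha\mu^2/2$.

*Sketch of proof of Theorem 3.1.* Conditioning on request $r$ multiplies the density of the current model by at most $1/p_r$. This increases its bias by at most $\sqrt{2\log(1/p_r)}$, and the next $K$ epochs shrink the bias by $\gamma$. Conditioning can also remove part of the support, which makes the reverse divergence infinite. The second inequality of Lemma 3.3 handles this, because it bounds the reverse divergence after unlearning by the forward divergence before it. Finally, $\mathbb E[1/p_r]\le Q$ controls $A$ uniformly in $S$. The complete proofs are in Appendices B and C.

**Remark.** Lemma 3.4 accepts any reference distribution. A sharper Gaussian certificate for the replayed run therefore transfers to adaptive requests at the same price $A$.

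**The convergent case.** Write $Z_\infty=2\eta M/(b(1-c^N))$.

**Corollary 3.6.** Let $Q\ge2$ and $0<\varepsilon\le\min\{1,\frac{\log Q}{\alpha-1}\}$. If
$$
KN\ \ge\ \frac1{2\eta m}\log\frac{8\alpha\,(Z_\infty^2/\tau^2+\log Q)}{\varepsilon},
$$
then for all sufficiently large $T$, Algorithm 1 achieves adaptive $(\alpha,\varepsilon)$-RU for every $S$.

**Computational benefit compared to retraining.** The bound for forgetting an arbitrary starting point has a term of order $R^2/\tau^2$ inside the logarithm. Corollary 3.6 replaces it by $Z_\infty^2/\tau^2+\log Q$. For single deletions, adaptivity thus adds only $O(\log\log n/(\eta m))$ steps once $K$ is large enough that $\alpha\gamma^2\le\varepsilon$.

**Tightness.** The adaptivity term and the restriction on $\alpha$ are both necessary.

**Theorem 3.7 (Lower bound).** Let $2\le Q\le b$ and $S=1$. There are a quadratic loss on $\mathbb R^Q$, a dataset and a requester with $Q$ options for which the following holds. Take $x_0=0$ and $R=T$, and let $\varepsilon_*$ be the lower limit, as $T\to\infty$, of the Rényi difference in Definition 2.3. Then
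$$
\varepsilon_*\ge\frac{\alpha\gamma^2\,(Z_\infty/\tau+g_Q)^2}{2\big(1+(\alpha-1)\gamma^2\big)},
$$
where $g_Q=(1-o(1))\sqrt{2\log Q}$ is the expected maximum of $Q$ independent standard normals. If $\alpha\gamma^2>1$, then $\varepsilon_*=\infty$.

In this limit, the ratio between $\varepsilon_\alpha(\log Q)$ and the lower bound tends to one as $\alpha\gamma^2\to0$ and $Q\to\infty$. For $b=Q=n$, with the other parameters fixed, the limit of (2) is $O(n^{-2})$, whereas the lower bound grows like $\log n$. The certificate (2) therefore does not extend to adaptive requests.

### 3.2 Randomized Mini-Batches and Non-Convex Losses

**A reused partition is a hidden state.** Suppose that $\mathcal B$ is drawn once, uniformly at random, and that retraining draws its own partition. Requests can then reveal $\mathcal B$, as in the attack of [3] on sharded training.

**Proposition 3.8.** Let $n=2b\ge4$ and $c^{2T}<1-c$. There are a one-dimensional quadratic instance and a requester with two options, who sees only $Y_0$, with the following property. For all sufficiently small $\sigma$ and every $K$, the laws of $(U_1,Y_1)$ and $(U_1,Y')$ are at total variation distance at least $0.49$.

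**Fresh mini-batches.** Now let every step of learning, unlearning and retraining use an independent, uniformly random subset of size $b$. An epoch still means $N$ steps. The next theorem compares with fully independent retraining. Its parameter $\kappa$ measures the non-convexity of the individual losses, and $\kappa=L$ is always admissible.

**Theorem 3.9 (Without convexity of individual losses).** Suppose that each $f(\cdot;\mathbf d)+\frac\kappa2\|\cdot\|^2$ is convex, where $\kappa\ge0$. Suppose also that $f_{\mathcal D}$ is $m$-strongly convex, with $m>0$, for $\mathcal D_0$ and every dataset that the requests can produce. Let $\eta\le1/L$, $4\eta\kappa L\le m$, $K\le T$ and $0<\delta\le1/2$. Choose an integer $1\le k_0\le KN$ with
$$
\lambda_0:=\frac{(1+\eta\kappa)^{k_0}}{\sigma}\sqrt{\frac{\log(1/\delta)}{\eta k_0}}\ \le\ \frac{bm}{8\eta M(m+\kappa)} . \tag{3}
$$
Put $\bar c=\sqrt{1-\eta m/2}$, $\lambda=\lambda_0\,\bar c^{\,KN-k_0}$ and $v=(4\sigma^2+2\eta M^2/b)/m$. Then, for every $S$, every requester with $Q$ options and every $\beta\in(0,1)$, with probability at least $1-\beta$ over $V$,
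$$
e^{-\epsilon}\le\frac{\rho^V(E)+\delta}{\nu^V(E)+\delta}\le e^{\epsilon}\qquad\text{for all Borel }E,
$$
where
$$
\epsilon=\lambda\Big(2R\bar c^{\,(T-K)N}+\frac{8M/(mn)+\sqrt{2v\log(Q/\beta)}}{1-\bar c^{\,KN}}\Big)+\frac{\lambda^2v}{2}.
$$
For $Q=1$ the square-root term can be dropped.

The conclusion is $(\epsilon,(e^\epsilon-1)\delta)$-indistinguishability. For convex losses, (3) holds at any noise level once $k_0$ is large enough. For general $\kappa$, the choice $k_0=\lceil1/(\eta(m+\kappa))\rceil$ gives $\lambda_0\le e^2\sqrt{(m+\kappa)\log(1/\delta)}/\sigma$. Condition (3) then follows from a dimension-free upper bound on $\eta$.

The sensitivity term is $O(M/(mn))$. The infinite Wasserstein analysis in [1] gives $O(M/(mb))$ for this sampling scheme, because it must allow the edited point to be drawn at every step.

### 3.3 Unlearning Multiple Data Points

Theorems 3.1 and 3.9 already cover sequential requests. Suppose that each request may delete up to $k$ points. The counts of differing points in the proofs are then multiplied by $k$, so $Z$ becomes $kZ$ and $8M/(mn)$ becomes $8kM/(mn)$. Since $Q\le(n+1)^k$, the adaptivity term grows only like $\sqrt k$.

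## 4 Numerical Evaluation

We evaluate the bound at the constants of the MNIST problem in [1], without running new experiments. These are $n=11264$, $m=10^{-6}n$, $L=1/4+m$, $\eta=1/L$, $M=1$, $R=100$, $b=128$ and $T=20$. Take $\sigma=0.03$, $K=1$, $Q=n$ and $\alpha=20$.

Then $\gamma\approx0.0207$, $\tau\approx0.286$ and $\varepsilon_\alpha(\log n)<0.093$ for every $S$. By Theorem 3.1(c), one epoch per request gives $(0.6,1/n)$-indistinguishability after any number of adaptive deletions. Applying Lemma 2.4 with the diameter $2R$ instead gives a Rényi bound above $2000$.

## 5 Limitations and Conclusion

**Limitations.** Each request must come from a finite set of options. The distinguisher sees the transcript and the current model, but not earlier models. As noted in [4], requests can themselves encode deleted data. Retraining has the same exposure, and our guarantee does not remove it. The lower bound concerns PNSGD only. Theorem 3.9 changes the sampling scheme, gives no Rényi bound, and still needs a strongly convex empirical risk.

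**Conclusion.** With a fixed partition, PNSGD remains a certified unlearning method under adaptive requests. The price is an additive term of about $\gamma\sqrt{2\log Q}$, which is asymptotically sharp and does not accumulate over requests. With fresh mini-batches, a guarantee holds against independent retraining, even for non-convex individual losses.

## Appendix A. Standard Facts and Proofs for Section 2

We use the following known results.

* **Gaussian shifts (Neyman–Pearson).** Translating a standard Gaussian vector by a vector of length $t$ changes $\Phi^{-1}$ of the mean of any $[0,1]$-valued function by at most $t$.
* **From tests to divergences [18].** If $|\Phi^{-1}(\mathbb E_\rho F)-\Phi^{-1}(\mathbb E_\nu F)|\le t$ for all $[0,1]$-valued $F$, with equal infinite values allowed, then $d_\alpha(\rho,\nu)\le\alpha t^2/2$.
* **Isoperimetry [20] and concentration.** Let $G$ be a $k$-Lipschitz real function of a standard Gaussian vector. If $\Pr(G\le y)\ge\Phi(t)$, then $\Pr(G\le y+kz)\ge\Phi(t+z)$ for $z\ge0$. Also, $\log\mathbb Ee^G\le\mathbb EG+k^2/2$.
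* **Hypercontractivity [21, 23].** Let $\xi,\xi'$ be jointly Gaussian standard normals with correlation $\pm\gamma$. Let $F,G\ge0$ and $(p-1)(q-1)=\gamma^2$. If $p,q>1$, then $\mathbb EF(\xi)G(\xi')\le\|F(\xi)\|_p\|G(\xi')\|_q$. If $p,q\in(0,1)$, the reverse inequality holds.
* **Rényi divergence [28].** It satisfies data processing, is jointly quasi-convex, and is jointly lower semicontinuous under convergence in total variation.

**Proof of Lemma 2.4.** The case $k=1$ is the Gaussian shift bound. For the induction, let $P'$ be the kernel of the last $k-1$ steps. If $P'F$ is constant, there is nothing to prove. Otherwise $u=\Phi^{-1}\circ P'F\circ\Pi$ is $\ell$-Lipschitz on $\mathbb R^d$, with $\ell=\ell_{k-1}$.

Put $G(y)=\Pr(\xi\le u(y+sW))$, where $\xi$ is an independent standard normal. Then $PF=G\circ\psi_1$. For $t\in[0,1]$ and $\Delta\in\mathbb R^d$,
$$
\xi\le u(y+\Delta+sW)\quad\Longrightarrow\quad \xi-\ell(1-t)\|\Delta\|\le u\big(y+s(W+t\Delta/s)\big).
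$$
The shift bound for the vector $(\xi,W)$ gives
$$
\Phi^{-1}(G(y+\Delta))\le\Phi^{-1}(G(y))+\|\Delta\|\sqrt{\ell^2(1-t)^2+t^2/s^2}.
$$
The minimum of the square root over $t$ is $(\ell^{-2}+s^2)^{-1/2}$. Composing with $\psi_1$ gives the constant $c(\ell_{k-1}^{-2}+s^2)^{-1/2}=\ell_k$. The Rényi bound follows from the second fact above. ∎

**Proof of Lemma 2.5.** The weak triangle inequality [17] states that, for $p>1$ and $\alpha'=(p\alpha-1)/(p-1)$,
$$
D_\alpha(\rho_1\|\rho_3)\le\frac{\alpha-1/p}{\alpha-1}D_{p\alpha}(\rho_1\|\rho_2)+D_{\alpha'}(\rho_2\|\rho_3).
$$
It follows from Hölder's inequality whenever $\rho_1\ll\rho_2\ll\rho_3$. Every $\alpha'>\alpha$ arises from some $p>1$. If $\alpha'\vartheta<1$, the right side is at most
$$
\frac{a_1^2}{2(1/\alpha-1/\alpha')}+\frac{a_2^2}{2(1/\alpha'-\vartheta)} .
$$
The infimum over $1/\alpha'\in(\vartheta,1/\alpha)$ is $(a_1+a_2)^2/(2(1/\alpha-\vartheta))$. ∎

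## Appendix B. Proofs of Lemmas 3.2–3.5

**Proof of Lemma 3.2.** The claim is trivial if $\Pr(Y\in E)\in\{0,1\}$, so assume otherwise. With $x_0$ and the requests fixed, $X$ is a function of finitely many standard Gaussian vectors. Changing the vector used $j$ steps before the end by $\Delta_j$, for $j=0,1,\dots$, moves $X$ by at most
$$
\sum_{j\ge0}sc^j\|\Delta_j\|\le\tau\Big(\sum_j\|\Delta_j\|^2\Big)^{1/2}.
$$
By Lemma 2.4, $u=\Phi^{-1}(P_r(\cdot,E))$ is Lipschitz with constant $\ell_{KN}=\gamma/(\tau\sqrt{1-\gamma^2})$. Hence $u(X)$ is a $k$-Lipschitz function of a standard Gaussian vector, where $k=\gamma/\sqrt{1-\gamma^2}$.

Let $h(z)$ be the $\Phi(z)$-quantile of $u(X)$. Then $h$ is nondecreasing and $h(\xi)$ has the law of $u(X)$. By isoperimetry, $h$ is $k$-Lipschitz. Put $h_0(z)=(\gamma z-y)/\sqrt{1-\gamma^2}$, so that $\Pr(\xi'>y\mid\xi)=\Phi(h_0(\xi))$.

Since $h_0-h$ is nondecreasing, $\Phi(h_0)-\Phi(h)$ changes sign at most once, from negative to positive. Its Gaussian mean is zero by the choice of $y$. Its Gaussian integral over every upper half-line is therefore nonnegative, and
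$$
\Pr(X\in B,Y\in E)=\mathbb E\big[1_B(X)\Phi(u(X))\big]\le\mathbb E\big[1_{\xi>t}\Phi(h(\xi))\big]\le\mathbb E\big[1_{\xi>t}\Phi(h_0(\xi))\big].
$$
The first inequality holds because an integral over an event of given probability is at most the integral over the corresponding top quantiles. This proves the upper bound. Applying it to the complement of $E$ proves the lower bound. ∎

**Proof of Lemma 3.3.** Take $X,Y$ as in Lemma 3.2 and let $F,G\ge0$. Choose nondecreasing $F^*,G^*$ such that $F^*(\xi)$ and $G^*(\xi')$ have the laws of $F(X)$ and $G(Y)$. Integrating Lemma 3.2 over the level sets of $F$ and $G$ gives
$$
\mathbb EF^*(\xi)G^*(-\xi')\le\mathbb EF(X)G(Y)\le\mathbb EF^*(\xi)G^*(\xi').
$$
Thus both hypercontractive inequalities hold for the pair $(X,Y)$. Now let $F=d\rho/d\pi_{r-1}$ and $h=d(\rho P_r)/d\pi_r$. Then $h(Y)=\mathbb E[F(X)\mid Y]$, and both functions are bounded.

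For the first claim, take $G=h^{\alpha-1}$, $q=\alpha/(\alpha-1)$ and $p=1+\gamma^2(\alpha-1)$. We obtain $\mathbb Eh^\alpha\le\|F\|_p(\mathbb Eh^\alpha)^{1/q}$, that is, $\|h\|_\alpha\le\|F\|_p$. Taking logarithms gives the claim:
$$
\frac{\alpha-1}\alpha D_\alpha(\rho P_r\|\pi_r)\le\frac{p-1}pD_p(\rho\|\pi_{r-1})\le\frac{\gamma^2(\alpha-1)a^2}2 .
$$

For the second claim, take $G=(h+\zeta)^{-\alpha}$ with $\zeta>0$, $q=(\alpha-1)/\alpha$ and $p=1-\alpha\gamma^2$. With $J=\mathbb E(h+\zeta)^{1-\alpha}$, the reverse inequality gives
$$
J\ge\mathbb E\big[h(h+\zeta)^{-\alpha}\big]\ge\|F\|_p\,J^{\alpha/(\alpha-1)} .
$$
Letting $\zeta\downarrow0$ yields $D_\alpha(\pi_r\|\rho P_r)\le-\log\|F\|_p$. By Jensen's inequality,
$$
\mathbb E_{\pi_{r-1}}F^p=\mathbb E_\rho F^{p-1}\ge\exp\big((p-1)\,\mathrm{KL}(\rho\|\pi_{r-1})\big).
$$
Since $\mathrm{KL}(\rho\|\pi_{r-1})\le a^2/2$, we get $-\log\|F\|_p\le\frac{1-p}{p}\cdot\frac{a^2}2$, as required. ∎

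**Proof of Lemma 3.4.** Fix $x_0$ and a request sequence of positive conditional probability. Given $x_0$ and the first $r$ requests, let $\rho_r$ be the law of $Y_r$ and let $\tilde\rho_{r-1}$ be the law of $Y_{r-1}$. Bayes' rule and the freshness of the noise in round $r$ give
$$
\rho_0=\pi_0,\qquad\tilde\rho_{r-1}\le\rho_{r-1}/p_r,\qquad\rho_r=\tilde\rho_{r-1}P_r . \tag{4}
$$
These relations hold whatever the requester remembers. By induction, $\tilde\rho_{r-1}$ has a bounded density with respect to $\pi_{r-1}$.

From (4), $D_\alpha(\tilde\rho_{r-1}\|\rho_{r-1})\le\log(1/p_r)$ for all $\alpha>1$. Hence $\mathsf a(\tilde\rho_{r-1}\|\rho_{r-1})\le\sqrt{2\log(1/p_r)}$. Lemmas 3.3 and 2.5 now give
$$
\mathsf a(\rho_r\|\pi_r)\le\gamma\,\mathsf a(\tilde\rho_{r-1}\|\pi_{r-1})\le\gamma\Big(\mathsf a(\rho_{r-1}\|\pi_{r-1})+\sqrt{2\log(1/p_r)}\Big).
$$
Unrolling the recursion shows that $\gamma\,\mathsf a(\tilde\rho_{S-1}\|\pi_{S-1})\le A$. Since $\rho_S=\rho^V$, Lemma 3.3 yields
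$$
\mathsf a(\rho^V\|\pi_S)\le A,\qquad D_\alpha(\pi_S\|\rho^V)\le\frac{\alpha A^2}{2(1-\alpha\gamma^2)} .
$$
To conclude, apply Lemma 2.5 to $(\rho^V,\pi_S,\nu)$ with $\vartheta=0$, and to $(\nu,\pi_S,\rho^V)$ with $\vartheta=\gamma^2$. ∎

**Proof of Lemma 3.5.** We use the distance tracking of [1]. Align the retraining run with the last $T$ epochs of the replayed run. At the start of these epochs, the two iterates are within $2R$ of each other. If $K\ge T$, both runs then use the same kernel, and Lemma 2.4 with quasi-convexity gives the claim.

Let $K<T$, and give the two runs the same noise for the first $T-K$ epochs. Number these epochs backwards as $e=0,\dots,T-K-1$. In epoch $e$, the two datasets differ in at most $n_e=\#\{0\le j<S:jK\le e\}$ points. By (1), this epoch multiplies the distance by at most $c^N$ and adds at most $2\eta Mn_e/b$. When the last $K$ epochs begin, the distance is therefore at most
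$$
\min\Big\{2R,\ 2Rc^{(T-K)N}+\frac{2\eta M}b\sum_en_ec^{eN}\Big\}\le2Rc^{(T-K)N}+\Gamma Z .
$$
Multiplying the right side by $\ell_{KN}$ gives $\mu$. Lemma 2.4 and quasi-convexity finish the proof. ∎

## Appendix C. Proofs of Theorem 3.1 and Corollary 3.6

**Proof of Theorem 3.1.** If $Q=1$, then $\rho^V=\pi_S$, so (a) is Lemma 3.5.

In general, put $H=\sum_r\omega_r\log(1/p_r)$, where the weights $\omega_r=\gamma^{S-r}/\Gamma$ sum to one. Each request takes at most $Q$ values, so $\mathbb E[1/p_r]\le Q$. Two applications of Jensen's inequality give
$$
\sum_r\gamma^{S-r}\sqrt{2\log(1/p_r)}\le\Gamma\sqrt{2H},\qquad \mathbb Ee^H\le\sum_r\omega_r\,\mathbb E[1/p_r]\le Q. \tag{5}
$$
Lemmas 3.4 and 3.5 therefore give $d_\alpha(\rho^V,\nu^V)\le\varepsilon_\alpha(H)$. By Markov's inequality, $H\le\log(Q/\beta)$ with probability at least $1-\beta$. This proves (b).

For (c), put $\varepsilon=\varepsilon_\alpha(\log Q)$ and $B=\gamma\Gamma\sqrt{2\log Q}$. Cauchy–Schwarz gives $(\mu+B\sqrt z)^2\le(\mu+B)(\mu+Bz)$ for $z\ge0$. With $z=H/\log Q$, this becomes
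$$
(\alpha-1)\varepsilon_\alpha(H)\le(\alpha-1)\varepsilon+t(H-\log Q),\qquad t=\frac{(\alpha-1)\varepsilon}{\log Q}\cdot\frac B{\mu+B}\le1 .
$$
The two joint laws have the same marginal for $V$. Their divergence $D$, in either direction, thus satisfies
$$
e^{(\alpha-1)D}\le\mathbb Ee^{(\alpha-1)\varepsilon_\alpha(H)}\le e^{(\alpha-1)\varepsilon}\,\mathbb E\big[(e^H/Q)^t\big]\le e^{(\alpha-1)\varepsilon}.
$$
The last step uses (5) and the concavity of $z\mapsto z^t$. ∎

**Proof of Corollary 3.6.** Put $\Lambda=Z_\infty^2/\tau^2+\log Q\ge\log2$. Since $\gamma^2\le e^{-2\eta mKN}$, the hypothesis gives $\alpha\gamma^2\Lambda\le\varepsilon/8$. Hence $\alpha\gamma^2<0.181$, $\Gamma^2<3.04$ and $(1-\gamma^2)^{-1}<1.23$. By Cauchy–Schwarz, as $T\to\infty$ and uniformly in $S$,
$$
\varepsilon_\alpha(\log Q)\le\frac{3.04\cdot3.23}{2\cdot0.819}\,\alpha\gamma^2\Lambda+o(1)\le0.75\,\varepsilon+o(1).
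$$
For large $T$ this is at most $\varepsilon$, so Theorem 3.1(c) applies. ∎

## Appendix D. Proofs of Theorem 3.7 and Proposition 3.8

Both proofs use $f(x;\mathbf d)=\frac m2\|x\|^2-\langle\mathbf d,x\rangle$ with $\|\mathbf d\|\le M$. This loss satisfies (1).

**Proof of Theorem 3.7.** Place the points $Me_1,\dots,Me_Q$ in the last batch, and let all other points be zero. Request $i$ replaces $Me_i$ by $-Me_i$. The requester chooses $U=\arg\max_i(Y_0)_i$, which is the point of smallest loss among the $Q$ options.

Without projection, the iterates for each fixed request are Gaussian, with means and variances bounded in time. Since $R=T$, the probability that a projection is ever active tends to zero. The joint laws therefore converge in total variation to those of the unprojected stationary model. By lower semicontinuity, it suffices to bound the divergence in that model.

There, $Y_0=\frac{Z_\infty}2\mathbf 1+\tau\xi$ with $\xi\sim\mathcal N(0,I_Q)$, and $U=\arg\max_i\xi_i$. Subtract the conditional mean of $Y'$ from the observed model, divide by $\tau$, and call the result $G$. Under retraining, $G$ is standard Gaussian and independent of $U$. Under unlearning,
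$$
G=\gamma\Big(\xi+\frac{Z_\infty}\tau e_U\Big)+\sqrt{1-\gamma^2}\,\xi',
$$
where $\xi'$ is an independent standard Gaussian vector.

Let $D$ be the order-$\alpha$ divergence of the unlearned joint law from the retrained one, and put $\mu_*=\gamma(Z_\infty/\tau+g_Q)$. Under unlearning, Jensen's inequality and Hölder's inequality give, respectively,
$$
t\mu_*+\frac{t^2(1-\gamma^2)}2\le\log\mathbb Ee^{tG_U}\le\frac{\alpha-1}\alpha D+\frac{\alpha t^2}{2(\alpha-1)} .
$$
Choosing $t=(\alpha-1)\mu_*/(1+(\alpha-1)\gamma^2)$ proves the first claim.

For the second claim, consider the event $\{U=1,\ (G_1-G_2)/\sqrt2\le-t\}$. It has probability $\Phi(-t)/Q$ under retraining. Since $U=1$ forces $\xi_1\ge\xi_2$, it has probability at most $\Phi(-t/\sqrt{1-\gamma^2})/Q$ under unlearning. By data processing, the reverse divergence $D'$ satisfies
$$
e^{(\alpha-1)D'}\ge\frac1Q\,\Phi(-t)^\alpha\,\Phi\Big(\frac{-t}{\sqrt{1-\gamma^2}}\Big)^{1-\alpha}.
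$$
The right side tends to infinity with $t$ when $(\alpha-1)/(1-\gamma^2)>\alpha$, that is, when $\alpha\gamma^2>1$. ∎

**Proof of Proposition 3.8.** Let $\mathbf d_1=M$, let all other points be zero, and take $x_0=0$ and $R\ge\bar y:=\eta M/(b(1-c^2))$. Without noise, the iterate after $k$ epochs is $(1-c^{2k})\bar y$ if point 1 lies in the second batch. It is $c(1-c^{2k})\bar y$ otherwise. Fix $y_*$ strictly between $c\bar y$ and $(1-c^{2T})\bar y$. The requester deletes point 2 if $Y_0>y_*$, and point 3 otherwise. The placeholder is zero, so the update maps do not change.

The mean squared deviation from the noiseless iterate satisfies $E_{j+1}\le c^2E_j+s^2$, so it never exceeds $\tau^2$. As $\sigma\to0$, comparison with $y_*$ thus identifies the batch of point 1 from any of $Y_0$, $Y_1$ and $Y'$, with error probability tending to zero uniformly in $K$.

Consider the event that the model exceeds $y_*$ exactly when point 2 was deleted. Its probability tends to $1$ under unlearning. It tends to $1/2$ under retraining with an independent partition. ∎

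## Appendix E. Proof of Theorem 3.9

Let $P$ be the one-step kernel on any reachable dataset. View the batch as a uniformly random tuple $I=(i_1,\dots,i_b)$ of distinct indices. Exchanging two labels of $[n]$ changes the underlying set in at most one element. By (1), this moves $\psi_I(x)$ by at most $2\eta M/b$.

**Step 1: nearly uniform batches contract.** Let $\theta=m/(4(m+\kappa))$. Suppose that a law $q$ on batches satisfies $q(i_j=i)\ge e^{-\theta}/n$ for all $i,j$. We claim that
$$
\mathbb E_q\|\psi_I(x)-\psi_I(x')\|\le\bar c\,\|x-x'\| . \tag{6}
$$
Let $\Delta=x-x'\ne0$, and put
$$
g_i=\nabla f(x;\mathbf d_i)-\nabla f(x';\mathbf d_i)+\kappa\Delta,\qquad h_i=\langle g_i,\Delta\rangle/\|\Delta\|^2 .
$$
Then $h_i\ge0$ and $\frac1n\sum_ih_i\ge m+\kappa$. Denote the batch averages by $g_I$ and $h_I$. Co-coercivity of the gradient of a smooth convex function gives $\|g_I\|^2\le(L+\kappa)h_I\|\Delta\|^2$. Expanding $\|(1+\eta\kappa)\Delta-\eta g_I\|^2$, we obtain
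$$
\frac{\|\psi_I(x)-\psi_I(x')\|^2}{\|\Delta\|^2}\le(1+\eta\kappa)^2-\eta(2+\eta\kappa-\eta L)\,h_I . \tag{7}
$$
Here $2+\eta\kappa-\eta L\ge1$, so in particular every $\psi_I$ is $(1+\eta\kappa)$-Lipschitz. Moreover, $\mathbb E_qh_I\ge(1-\theta)(m+\kappa)=\kappa+3m/4$. The mean of (7) is therefore at most $1+\eta^2\kappa L-3\eta m/4\le\bar c^2$, which proves (6).

**Step 2: log-probabilities become flat.** Let $\phi$ be $t$-Lipschitz with $t\le\lambda_0$. The function $\tilde\phi(y)=\log\mathbb Ee^{\phi(\Pi(y+sW))}$ is also $t$-Lipschitz. Define $q_x(I)\propto e^{\tilde\phi(\psi_I(x))}$.

By (3), exchanging two labels changes this weight by a factor of at most $e^{2t\eta M/b}\le e^\theta$. Hence $q_x(i_j=i)\ge e^{-\theta}q_x(i_j=i')$ for all $i'$. Averaging over $i'$ shows that Step 1 applies to $q_x$. Jensen's inequality then gives
$$
\log Pe^\phi(x')-\log Pe^\phi(x)=\log\mathbb E_{q_x}e^{\tilde\phi(\psi_I(x'))-\tilde\phi(\psi_I(x))}\ge-\bar c\,t\,\|x-x'\| .
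$$
By symmetry in $x$ and $x'$, the function $\log Pe^\phi$ is $\bar ct$-Lipschitz.

The function $p\mapsto\Phi'(\Phi^{-1}(p))$ increases on $(0,1/2]$. It is at most $p\sqrt{2\log(1/p)}$, because a standard normal has conditional mean at most $\sqrt{2\log(1/p)}$ on an event of probability $p$. Treating $p\ge\delta$ and $p<\delta$ separately shows that $u\mapsto\log(\delta+\Phi(u))$ is $\sqrt{2\log(1/\delta)}$-Lipschitz.

Apply Lemma 2.4 with constant $1+\eta\kappa$ to each fixed sequence of $k_0$ batches. Averaging positive functions preserves a Lipschitz bound on their logarithms, so $\log(\delta+P^{k_0}(\cdot,E))$ is $\lambda_0$-Lipschitz. Iterating the contraction above, we conclude that
$$
\phi_E:=\log\big(\delta+P^{KN}(\cdot,E)\big)\ \text{ is $\lambda$-Lipschitz.} \tag{8}
$$

**Step 3: concentration in one step.** Let $\phi$ be $t$-Lipschitz, for any $t>0$. Reveal the batch indices one at a time. By exchanging labels, each increment of the Doob martingale of $\mathbb E_W\phi(\Pi(\psi_I(x)+sW))$ has conditional range at most $2t\eta M/b$. Hoeffding's lemma and Gaussian concentration give
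$$
\log Pe^\phi\le P\phi+\frac{t^2}2\Big(s^2+\frac{\eta^2M^2}b\Big)=P\phi+\frac{t^2(1-\bar c^2)v}2 . \tag{9}
$$
Also, $P\phi$ is $\bar ct$-Lipschitz, by (6) for the uniform law.

**Step 4: tracking the conditional law.** Call $(\rho,\pi)$ *$w$-close* if, for every $t>0$ and every $t$-Lipschitz $\phi$,
$$
\log\mathbb E_\rho e^\phi\le\mathbb E_\pi\phi+tw+t^2v/2 .
$$
A point mass is $0$-close to itself. By Step 3, if $(\rho,\pi)$ is $w$-close, then $(\rho P,\pi P)$ is $\bar cw$-close. If in addition $\tilde\rho\le\rho/p$, then for every $z\ge1$,
$$
\log\mathbb E_{\tilde\rho}e^\phi\le\frac1z\log\mathbb E_{\tilde\rho}e^{z\phi}\le\mathbb E_\pi\phi+tw+\frac{zt^2v}2+\frac{\log(1/p)}z .
$$
Choosing $z=1+t^{-1}\sqrt{2\log(1/p)/v}$ shows that $(\tilde\rho,\pi)$ is $(w+\sqrt{2v\log(1/p)})$-close.

The relations (4) still hold when the replayed run uses fresh batches as well as fresh noise. Put $\bar\gamma=\bar c^{\,KN}$. It follows that $(\tilde\rho_{S-1},\pi_{S-1})$ is $w$-close with
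$$
w=\sum_{r=1}^S\bar\gamma^{\,S-r}\sqrt{2v\log(1/p_r)} .
$$
Apply (5) with $\bar\gamma$ in place of $\gamma$. With probability at least $1-\beta$, we have $w\le\sqrt{2v\log(Q/\beta)}/(1-\bar\gamma)$. If $Q=1$, then $w=0$.

**Step 5: comparison with retraining.** Fix the initialization of the retraining run, and let $\nu^-$ be its law after $T-K$ epochs. By Step 4, $\nu^-$ is $0$-close to itself.

Align this run with the replayed run as in Lemma 3.5, sharing both noise and batches. Consider a step on datasets that differ in $j$ points. By (6) and (1), it multiplies the expected distance by at most $\bar c$ and adds at most $2\eta Mj/n$. Summing over the requests and using $1-\bar c\ge\eta m/4$, we obtain a coupling of $\pi_{S-1}$ and $\nu^-$ with expected distance at most
$$
w'=2R\bar c^{\,(T-K)N}+\frac{8M}{mn(1-\bar\gamma)} .
$$

Take $\phi=\phi_E$ from (8), for the dataset $\mathcal D_S$. Applying $w$-closeness to $-\zeta\phi$ and letting $\zeta\downarrow0$ gives $\mathbb E_{\tilde\rho_{S-1}}\phi\ge\mathbb E_{\pi_{S-1}}\phi-\lambda w$. Together with Jensen's inequality and the definition of closeness, this yields
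$$
-\lambda w\le\log\mathbb E_{\tilde\rho_{S-1}}e^\phi-\mathbb E_{\pi_{S-1}}\phi\le\lambda w+\frac{\lambda^2v}2,\qquad
0\le\log\mathbb E_{\nu^-}e^\phi-\mathbb E_{\nu^-}\phi\le\frac{\lambda^2v}2 .
$$
The two means of $\phi$ differ by at most $\lambda w'$. Therefore
$$
\big|\log\mathbb E_{\tilde\rho_{S-1}}e^\phi-\log\mathbb E_{\nu^-}e^\phi\big|\le\lambda(w+w')+\frac{\lambda^2v}2\le\epsilon .
$$
The first expectation equals $\rho^V(E)+\delta$. The second, averaged over the initialization, equals $\nu^V(E)+\delta$. The event in Step 4 does not depend on $E$, so the bound holds for all $E$ simultaneously. ∎
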